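\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\bfe}[1]{\textbf{\emph{#1}}}
\newcommand{\tp}{\mathit{top}}
\newcommand{\lev}{\mathit{level}}

\begin{document}

\title{Unique Outcomes in Social Networks with Competing Products:
A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
In the threshold model of Apt and Markakis, each node of a finite social
network may irrevocably adopt one of several competing products. Their central
theorem says that this process has a unique outcome iff the so-called
contraction sequence ends in a non-ambivalent network. We give a short proof,
which also covers product-dependent thresholds. To each product we attach the
set of nodes it would reach if it spread alone, and we show that both sides of
the equivalence say that these sets are pairwise disjoint.

The same sets yield their characterizations of the networks in which a product
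may, or must, be adopted by all nodes. We also simplify their proof that the
minimum spread of a product is NP-hard to approximate, obtaining the factor
$n/3$ for networks with $n$ nodes and three products.
\end{abstract}

\section{Introduction}

\subsection{Background}

In a threshold model of diffusion, which goes back to Granovetter~\cite{Gra78}
and Schelling~\cite{Sch78}, a node adopts a product once enough of its
neighbours have done so. For a single product and fixed thresholds, the order
of the adoptions is immaterial: the product spreads to the least set that
contains the initial adopters and is closed under the threshold rule. This
standard fact underlies the study of contagion in~\cite{Mor00} and
\cite[Chapter~19]{EK10}. In more general forms it appears as Tarski's fixed
point theorem~\cite{Tar55} and as the least action principle for abelian
networks \cite[Lemma~4.3]{BL16}.

With several products the order does matter, since a node that takes one
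product is lost to the others. Apt and Markakis~\cite{AM11} introduced a model
of this situation and characterized the networks whose outcome is nevertheless
unique. One lets all nodes adopt as early as they can, and watches for a node
that has two products to choose from, or that has adopted one product and now
has enough support for another. The outcome is unique iff no such node
appears \cite[Theorem~6]{AM11}.

The proof is omitted in~\cite{AM11}. The only proof we know of is the one in
the journal version \cite[Theorem~5.3]{AM14}, where thresholds may depend on
the product. It transforms sequences of adoptions, in a different way for each
implication. For necessity, the adoptions of one product are cancelled from a
given sequence. For sufficiency, every maximal sequence is recursively
rearranged into a `fast run', and one examines the first point where a fast run
departs from the sequence of earliest adoptions. The same paper asks for a
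structural characterization of the networks with a unique outcome, one that
does not refer to this sequence.

\subsection{Contributions}

We prove the theorem, in the generality of~\cite{AM14}, without transforming
any sequence. For each product $t$ let $C_t$ be the least set of nodes that is
closed under the threshold rule for $t$ alone. We show that
\begin{center}
\emph{the outcome is unique iff the sets $C_t$ are pairwise disjoint,}
\end{center}
and that the test of Apt and Markakis detects precisely an overlap between
them. One lemma about a single product serves both implications. The whole
argument is Lemma~\ref{lem:main} and the proof of Theorem~\ref{thm:main} in
Section~\ref{sec:unique}, and it relies on no outside result. As the sets $C_t$
are defined directly from the graph, the thresholds and the initial product
lists, it also gives an answer to the question of~\cite{AM14}.

The lemma is the standard single-product argument recalled above, adapted to
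this model. Moreover, the idea of letting one product spread alone is already
used in \cite{AM11,AM14} to compute its maximum spread, and their cancellation
argument also exploits the fact that one product never helps another. What we
add is the disjointness criterion and the observation that the theorem follows
at once from it and the lemma.

The remaining sections are not needed for the main theorem. In
Section~\ref{sec:reach} we derive the other two characterizations
of~\cite{AM11}, and in Section~\ref{sec:spread} we give short proofs of its
results on the minimum and maximum spread of a product.

\section{Preliminaries}

We recall the model of \cite{AM11,AM14}. Let $G=(V,E)$ be a directed graph on
$n$ nodes, without loops or parallel edges. Each edge $(j,i)$ has a weight
$w_{ji}\in[0,1]$, and the weights entering any node sum to at most $1$. The
\bfe{neighbours} of $i$ form the set $N(i)=\{j \mid (j,i)\in E\}$, and a node
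without neighbours is a \bfe{source}. There is a finite set $P$ of
\bfe{products}, and a \bfe{threshold} $\theta(i,t)\in(0,1]$ for each node $i$
and product $t$. In~\cite{AM11} the thresholds do not depend on $t$.

With these data fixed, a \bfe{network} is a function $q$ that gives each node
$i$ a non-empty list $q(i)\subseteq P$. Node $i$ has \bfe{adopted} $t$ in $q$
if $q(i)=\{t\}$, and we write $q_t$ for the set of such nodes. For
$X\subseteq V$ let $A(t,i,X)$ stand for the condition
\[
N(i)=\emptyset \quad\text{or}\quad \sum_{j\in N(i)\cap X} w_{ji}\ \ge\ \theta(i,t).
\]
This condition is \bfe{monotone}: it stays true when $X$ is enlarged.

\begin{definition}
Node $i$ \bfe{can adopt} $t$ in $q$ if $t\in q(i)$, $|q(i)|\ge 2$ and
$A(t,i,q_t)$ holds. In a \bfe{reduction step} $q\to q'$, each of one or more
nodes picks a product $t$ that it can adopt in $q$ and replaces its list by
$\{t\}$. A network is \bfe{final} if no node can adopt a product in it.
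\end{definition}

Throughout, $p$ denotes the initial network. A network is \bfe{reachable} if it
arises from $p$ in zero or more steps. If there is just one reachable final
network, it is called \bfe{unavoidable}, and $p$ has a \bfe{unique outcome}.

Adoptions are permanent and every step creates one, so every reachable network
reduces to a final one. In a reachable network $q$, a node that has adopted
nothing still has the list $p(i)$. Hence $q$ is determined by the sets $q_t$,
which are pairwise disjoint.

\begin{definition}
Let $q$ be reachable.
\begin{itemize}
\item Node $i$ \bfe{can switch} to $t$ in $q$ if it has adopted a product other
than $t$, while $t\in p(i)$ and $A(t,i,q_t)$ holds.%
\footnote{In~\cite{AM14} a source never counts as able to switch. This matters
only if some source is offered two products, and then $p$ itself is ambivalent
under both conventions.}
\item $q$ is \bfe{ambivalent} if some node can adopt two different products, or
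can switch to some product, in $q$.
\item A step is \bfe{fast} if every node that can adopt a product takes part in
it. The \bfe{contraction sequence} starts in $p$ and makes fast steps until it
first meets a network that is final or ambivalent.
\end{itemize}
\end{definition}

\section{Unique outcomes}
\label{sec:unique}

The proof rests on the following notion.

\begin{definition}
A set $X\subseteq V$ is \bfe{$t$-closed} if it contains $p_t$ and every node
$i$ for which $t\in p(i)$ and $A(t,i,X)$ holds. We denote the least $t$-closed
set by $C_t$.
\end{definition}

This set exists because $V$ is $t$-closed and, by monotonicity, so is any
intersection of $t$-closed sets. The theorem of Apt and Markakis is the
equivalence of (1) and (4) below.

\begin{theorem}\label{thm:main}
For every initial network $p$ the following are equivalent.
\begin{enumerate}
\item[(1)] $p$ has a unique outcome.
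\item[(2)] The sets $C_t$, $t\in P$, are pairwise disjoint.
\item[(3)] No reachable network is ambivalent.
\item[(4)] The contraction sequence ends in a non-ambivalent network.
\end{enumerate}
\end{theorem}

We need one lemma.

\begin{lemma}\label{lem:main}
Let $t$ be a product and $q$ a reachable network.
\begin{enumerate}
\item[(a)] Every node that has adopted $t$, can adopt $t$, or can switch to $t$
in $q$ lies in $C_t$.
\item[(b)] If no node can adopt $t$ or switch to $t$ in $q$, then $q_t=C_t$.
\item[(c)] Some reachable network $r$ has $r_t=C_t$.
\end{enumerate}
\end{lemma}

\begin{proof}
By definition, the nodes that can adopt $t$ or switch to $t$ in $q$ are exactly
the nodes $i\notin q_t$ for which $t\in p(i)$ and $A(t,i,q_t)$ holds.

(a) If $q_t\subseteq C_t$, then all these nodes lie in $C_t$, by monotonicity
and since $C_t$ is $t$-closed. In particular, the inclusion $q_t\subseteq C_t$
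survives the next step. It holds for $q=p$, so it holds for every reachable
$q$.

(b) If there are no such nodes, then $q_t$ is $t$-closed, so
$C_t\subseteq q_t$. The reverse inclusion is part of (a).

(c) Starting from $p$, let nodes adopt $t$, and nothing else, for as long as
possible. In the resulting network $r$ no node can adopt $t$. Nor can a node
switch to $t$, since an adopter of another product had only that product on its
list in $p$. Now apply (b).
\qed
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:main}.}

\noindent $(1)\Rightarrow(2)$. Every reachable network reduces to the unique
outcome $f$, so $C_t\subseteq f_t$ for all $t$, by (c). The sets $f_t$ are
pairwise disjoint.

\smallskip\noindent $(2)\Rightarrow(3)$. By (a), a node that makes a reachable
network ambivalent lies in $C_t$ for two different products $t$.

\smallskip\noindent $(3)\Rightarrow(4)$. The contraction sequence ends in a
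reachable network.

\smallskip\noindent $(4)\Rightarrow(2)$. The last network $q$ of the sequence
is not ambivalent, hence final. So no node can adopt or switch in $q$, and (b)
gives $C_t=q_t$ for all $t$. The sets $q_t$ are pairwise disjoint.

\smallskip\noindent $(3)\Rightarrow(1)$. In the same way, every reachable final
network $q$ has $q_t=C_t$ for all $t$. This determines $q$.
\qed

\medskip
The proof never uses that the steps are fast. Any reduction sequence from $p$,
stopped at a final or ambivalent network, decides uniqueness equally well.

\begin{example}
The following network illustrates the role of switching; compare
\cite[Figure~2]{AM14}. Take $p(a)=\{t\}$, $p(b)=\{t'\}$ and
$p(c)=p(d)=\{t,t'\}$, with edges $(b,c)$, $(a,d)$, $(c,d)$. All weights and
thresholds are $\frac12$. Then $C_t=\{a,d\}$ and $C_{t'}=\{b,c,d\}$ meet in
$d$, so the outcome is not unique. In the only step of the contraction
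sequence, $c$ adopts $t'$ and $d$ adopts $t$, after which $d$ can switch to
$t'$. The other outcome arises when $d$ waits for $c$. An argument that
compares sequences step by step has to account for such waiting nodes, whereas
Lemma~\ref{lem:main}(a) is indifferent to timing.
\end{example}

Condition (2) also gives the $O(n^2+n|P|)$ bound of \cite[Theorem~7]{AM11}. We
charge unit cost for arithmetic and for the tests $t\in p(i)$ and $p(i)=\{t\}$.

\begin{corollary}\label{cor:alg}
Each set $C_t$ can be computed in time $O(n^2)$, and uniqueness of the outcome
can be decided in time $O(n^2+n|P|)$.
\end{corollary}

\begin{proof}
Find the sources once, in time $O(n^2)$. To compute $C_t$, give each node a
counter set to $0$, and mark the nodes of $p_t$ and the sources offered $t$.
Process each marked node $j$ once: for every edge $(j,i)$ add $w_{ji}$ to the
counter of $i$, and mark $i$ if $t\in p(i)$ and the counter has reached
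$\theta(i,t)$. Only nodes of $C_t$ get marked, and the marked set ends up
$t$-closed, so it is $C_t$. The cost is $O(n)$, plus $O(n)$ for each processed
node. To test (2), treat the products in turn and stop as soon as a node is
marked for a second product. Then at most $n$ nodes are processed in total.
\qed
\end{proof}

\section{Reachable and unavoidable outcomes}
\label{sec:reach}

Fix a product $\tp$, and let $[\tp]$ be the network in which all nodes have
adopted it. Let $G_{p,\tp}$ be $G$ with the edges that enter $p_{\tp}$ deleted.
This graph is \bfe{well-structured} if there is a function
$\lev:V\to\mathbb{N}$ such that each node $i$ that is not one of its sources
satisfies
\[
\sum_{j\in N(i),\ \lev(j)<\lev(i)} w_{ji}\ \ge\ \theta(i,\tp).
\]
We now recover Theorems~1 and~4 of~\cite{AM11}.

\begin{theorem}\label{thm:reach}
\begin{enumerate}
\item[(i)] $[\tp]$ is reachable iff $\tp\in p(i)$ for all $i$ and $G_{p,\tp}$
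is well-structured.
\item[(ii)] $[\tp]$ is unavoidable iff, in addition, $p(i)=\{\tp\}$ for every
source $i$ of $G$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) $(\Rightarrow)$ Lists only shrink, so all of them contain $\tp$. As
in~\cite{AM11}, take a sequence leading to $[\tp]$ and let $\lev(i)$ be the
number of the step in which $i$ adopts $\tp$, or $0$ if $i\in p_{\tp}$. The
required inequality is then the condition under which $i$ adopted.

$(\Leftarrow)$ Suppose some node lies outside $C_{\tp}$, and take such a node
$i$ of least level. As $i\notin p_{\tp}$, it has the same neighbours in
$G_{p,\tp}$ as in $G$. All nodes of lower level lie in $C_{\tp}$, so
$A(\tp,i,C_{\tp})$ holds and $i\in C_{\tp}$, a contradiction. Thus $C_{\tp}=V$,
and Lemma~\ref{lem:main}(c) applies.

(ii) $(\Rightarrow)$ An unavoidable network is reachable, and a source that is
offered some $t\ne\tp$ has adopted $t$ or can adopt it at once.

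$(\Leftarrow)$ Let $t\neq\tp$. Then $p_t=\emptyset$, no source is offered $t$,
and thresholds are positive, so $C_t=\emptyset$. By Theorem~\ref{thm:main} the
outcome is unique. It equals $[\tp]$, which is final and, by (i), reachable.
\qed
\end{proof}

\section{Product adoption in networks without unique outcomes}
\label{sec:spread}

The problems MIN-ADOPTION and MAX-ADOPTION ask for the least and the greatest
value of $|q_{\tp}|$ over all reachable final networks $q$. The next result is
\cite[Theorem~8]{AM11}, with an explicit constant. As there, we reduce from
PARTITION and let sources choose between two products. Copies of two sinks
replace the five-node gadget and the long path used in~\cite{AM11}.

\begin{theorem}\label{thm:spread}
\begin{enumerate}
\item[(i)] It is NP-hard to approximate MIN-ADOPTION within a factor of $n/3$,
even with three products and all thresholds equal to $\frac14$.
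\item[(ii)] The value of MAX-ADOPTION is $|C_{\tp}|$, so it can be found in
time $O(n^2)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Given positive rationals $a_1,\dots,a_k$ with sum $1$, it is NP-complete to
decide whether some of them sum to $\frac12$ \cite{Kar72}. Take sources
$1,\dots,k$ with the list $\{t,t'\}$ and a source $s$ with the list $\{\tp\}$.
Add $k$ sinks with the list $\{\tp,t\}$ and $k$ sinks with the list
$\{\tp,t'\}$, so that $n=3k+1$. Every sink receives an edge of weight $\frac12$
from $s$ and an edge of weight $a_i/2$ from each source $i$. All thresholds are
$\frac14$.

Thanks to $s$, an undecided sink can always adopt $\tp$, so in a reachable
final network every node has adopted a product. An undecided sink can adopt its
other product iff the sources $i$ that have adopted that product satisfy
$\sum a_i\ge\frac12$. If the numbers split evenly, the sources can adopt
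accordingly and all sinks can avoid $\tp$, so the minimum is $1$. Otherwise, in
every reduction sequence one of $t,t'$ stays below $\frac12$, and the $k$ sinks
offered it end up with $\tp$. The minimum is then at least $k+1>n/3$.

(ii) By Lemma~\ref{lem:main}(a), every reachable $q$ has
$q_{\tp}\subseteq C_{\tp}$. Equality holds for any final network obtained from
the one in Lemma~\ref{lem:main}(c). The time bound is
Corollary~\ref{cor:alg}.
\qed
\end{proof}

\section{Conclusions and future work}

Whether competing products lead to a unique outcome can be decided by letting
each of them spread alone and checking whether two of them reach the same node.
The proof of Theorem~\ref{thm:main} uses nothing about weights and thresholds
beyond monotonicity. It therefore applies on any finite set of nodes to any
adoption conditions $A(t,i,X)$ that are monotone in the set $X$ of adopters of
$t$. It does not cover rules under which the adopters of one product raise or
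lower the support for another, and we leave open which of these rules admit a
similar criterion.

\end{document}
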